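# Sharp thresholds for the monotonicity of Hermite estimates of transformations of Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution can be estimated by writing it as a monotone transformation of a Gaussian variable, expanding the transformation in Hermite polynomials up to an odd degree $m$, and estimating the coefficients from the order statistics of $n$ observations. We determine when the resulting polynomial, without trimming or correction, is increasing on the whole real line. There are three sharp thresholds for $m/\log n$. For independent Gaussian data and $m\ge3$, the probability of an increasing estimate is asymptotically the probability that a Gaussian power series is positive on an explicit interval. It falls from $1/2$ to $0$ as $m/\log n$ goes from $0$ to $1/2$. For independent data from the most favourable population, which may depend on $n$ and $m$, the threshold is $1/\log3=0.910\ldots$. For the most favourable data set it is $1/(1-\sin d)=3.063\ldots$, where $d=\cos d$. Above this last threshold, for large $n$, no sample whatever gives an increasing estimate.

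**Keywords:** Hermite polynomials; L-statistics; monotone polynomials; Gauss quadrature; persistence probability

**AMS Subject Classification:** 62G05; 62G30; 42C05

## 1. Introduction

A random variable with quantile function $Q$ has the law of $g(Z)$, where $Z$ is standard Gaussian with distribution function $\Phi$ and $g=Q\circ\Phi$. Janicki and McElroy (2016) estimate $g$ by substituting the empirical quantile function for $Q$ and keeping the Hermite expansion up to an odd degree $m$. The resulting polynomial $\hat g_m$ must be increasing on the real line if it is to serve as a quantile function or to give a density estimate. They observe that this can fail, and repair the failure by projecting onto the monotone polynomials.

This paper asks how often the repair is needed. For the untrimmed estimator, the answer is governed by $m/\log n$.

- For any data, $\hat g_m$ can be increasing only if at least $(m-1)/2$ zeros of the $m$th Hermite polynomial lie between $\Phi^{-1}(1/n)$ and $\Phi^{-1}(1-1/n)$. The largest degree at which some sample gives an increasing estimate is asymptotic to $\log n/(1-\sin d)$, where $d=\cos d$ (Theorem 3.1).
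- For independent, identically distributed data, the probability of an increasing estimate tends to zero uniformly over all populations if $m\ge(1/\log3+\epsilon)\log n$. If $m\le(1/\log3-\epsilon)\log n$, it tends to one for suitable populations depending on $n$ and $m$ (Theorem 4.1).
- For independent Gaussian data we find the limiting probability, uniformly in odd $m\ge3$. It never exceeds $1/2$, and it is positive exactly when $m/\log n$ has a limit below $1/2$ (Theorem 4.2).

The bias bound in Equation (12) of Janicki and McElroy tends to zero only when $m$ grows at least like a power of $n$. In that regime, for large $n$, the projection is needed for every non-constant sample.

The closest earlier work concerns fixed degrees or population quantities. The estimated coefficients are versions of the Hermite L-moments studied by Decurninge (2014) and An, Zhang, Oja, and Marron (2019). Barton and Dennis (1952) and Jondeau and Rockinger (2001) describe the positivity region of low-order Gram–Charlier series. Chernozhukov, Fernández-Val, and Galichon (2010) monotonise Cornish–Fisher expansions by rearrangement. Maizlish and Prymak (2014) study shape-preserving polynomial approximation with Gaussian-type weights. The power series in our Gaussian limit is familiar from the problem of random polynomials without real zeros (Dembo, Poonen, Shao, and Zeitouni 2002; Ghosal and Mukherjee 2024). We know of no earlier result on the monotonicity of $\hat g_m$ at growing degrees.

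Section 2 represents the derivative of the estimate through the sample spacings and collects bounds for Hermite polynomials. Section 3 treats arbitrary data, and Section 4 treats independent observations. Section 5 evaluates the results numerically, and Section 6 concludes. A Gaussian approximation is proved in the appendix.

## 2. Methodology

### 2.1. *The derivative of the estimate*

Let $\gamma$ be the standard Gaussian measure, $\phi$ its density, and $\Xi=\Phi^{-1}$. The Hermite polynomials $H_k$ are orthonormal in $L^2(\gamma)$ and satisfy

$$H_{k+1}'=\sqrt{k+1}\,H_k,\qquad(\phi H_k)'=-\sqrt{k+1}\,\phi H_{k+1},\qquad xH_k=\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1}.\tag{1}$$

Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered data. Put $x_i=\Xi(i/n)$, and let $\hat g(x)=X_{(i)}$ for $x_{i-1}<x\le x_i$. The estimator is

$$\hat g_m=\sum_{k=0}^m\hat J_kH_k,\qquad\hat J_k=\int\hat gH_k\,d\gamma .$$

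Throughout, $m$ is odd, and we write

$$N=m-1=2q,\qquad L=\log n,\qquad a=x_{n-1}\sim\sqrt{2L},\qquad P=\hat g_m' .$$

Let $\mathcal M_{n,m}$ be the event that $\hat g_m$ is strictly increasing on $\mathbb R$, that is, $P\ge0$ and $P\not\equiv0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The spacings define a positive measure on $[-a,a]$,

$$\mu=\sum_{i=1}^{n-1}(X_{(i+1)}-X_{(i)})\,\phi(x_i)\,\delta_{x_i}.$$

Integration by parts and (1) give

$$P=\sum_{k=0}^Nc_kH_k,\qquad c_k=\sqrt{k+1}\,\hat J_{k+1}=\int H_k\,d\mu .\tag{2}$$

Thus $P$ is the unique polynomial of degree at most $N$ such that

$$\int RP\,d\gamma=\int R\,d\mu\quad\text{for every polynomial }R\text{ of degree at most }N.\tag{3}$$

Every positive measure on $\{x_1,\dots,x_{n-1}\}$ arises from some data set. For non-constant data $c_0>0$, so the estimate is monotone exactly when $\mathcal M_{n,m}$ occurs.

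### 2.2. *Bounds for Hermite polynomials*

The bounds in this subsection are classical in kind (Szegő 1975; Mhaskar and Saff 1984). We prove them in the form needed, starting from Cramér's inequality $|H_k(x)|\le1.09\,e^{x^2/4}$ (Abramowitz and Stegun 1965, p. 787).

Put $\Lambda(r)=(1+r^2)/2-\log r$, which decreases from $\infty$ to $1$ on $(0,1]$. For $s>0$ define

$$E_s(x)=\begin{cases}e^{x^2/4}&\text{if }|x|\le2\sqrt s,\\ e^{s\Lambda(r)}&\text{if }|x|=\sqrt s\,(r+1/r),\ 0<r\le1.\end{cases}$$

This function increases with $|x|$ and satisfies $E_{2s}(\sqrt2x)=E_s(x)^2$. In the outer range, differentiation gives $\partial_s\log E_s(x)=-\log r$.

**Lemma 2.1** *Let $k\ge1$.*

*(a) If $\deg R\le k$, then $|R(x)|\le E_k(x)\sup_y|R(y)|e^{-y^2/4}$. In particular, $|H_j|\le1.09E_k$ for $j\le k$.*

*(b) If $x=\sqrt k(r+1/r)$ with $0<r\le1$, then $0<H_{j-1}(x)/H_j(x)\le r$ for $1\le j\le k$, and $H_k(x)\ge E_k(x)/(2e\sqrt k)$.*

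*(c) For all $x$, $E_k(x)^2\le Ck\sum_{j\le k}H_j(x)^2$.*

*Proof* The function $r^kR(\sqrt k(r+1/r))e^{-k(1+r^2)/2}$ is entire in $r$. At $r=e^{i\theta}$ its modulus is $|R(y)|e^{-y^2/4}$ with $y=2\sqrt k\cos\theta$. The maximum principle gives (a).

The ratios $t_j=H_{j-1}(x)/H_j(x)$, with $t_0=0$, satisfy

$$t_{j+1}=\frac{\sqrt{j+1}}{x-\sqrt j\,t_j},\tag{4}$$

and induction gives $0<t_j\le r$ for $1\le j\le k$. Let $\varrho(s)\le1$ solve $x=\sqrt s(\varrho+1/\varrho)$. It increases with $s$, and the bound just proved, applied with $k=j$, gives $t_j\le\varrho(j)$. Therefore

$$\log H_k(x)\ge-\log\varrho(k)-\int_1^k\log\varrho(s)\,ds=\log\frac{E_k(x)}{\varrho(k)E_1(x)} .$$

Since $E_1(x)\le ex$ and $\varrho(k)\le2\sqrt k/x$, part (b) follows.

For $|x|\ge2\sqrt k$, (c) follows from (b). Otherwise put $j=\lfloor x^2/4\rfloor$. Then $|H_j(x)|\ge e^j/(2e\sqrt k)$ by (b), trivially so if $j=0$, while $E_k(x)\le e^{j+1}$. ■

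The functions $\psi_k=H_k\sqrt\phi$ are orthonormal for Lebesgue measure, and

$$-\psi_k''+\tfrac14x^2\psi_k=(k+\tfrac12)\psi_k,\qquad\psi_k'=\tfrac12x\psi_k-\sqrt{k+1}\,\psi_{k+1}.\tag{5}$$

**Lemma 2.2** *Fix $\theta<2$. For large $k$, uniformly in $|x|\le\theta\sqrt k$,*

$$\psi_k(x)^2+\psi_{k+1}(x)^2\asymp k^{-1/2},\qquad|\psi_k'(x)|\le Ck^{1/4},$$

*and every unit interval in this range contains a zero of $\psi_k$.*

*Proof* Put $A(x)=k+\frac12-\frac14x^2$, which is of order $k$ in this range, and $\mathcal E=\psi_k'^2+A\psi_k^2$. By (5), $\mathcal E'=A'\psi_k^2$ and $(\mathcal E/A)'=-A'\psi_k'^2/A^2$. Hence $\mathcal E$ decreases and $\mathcal E/A$ increases with $|x|$. Since $H_{2j}(0)^2=\binom{2j}j4^{-j}$, we have $\mathcal E(0)\asymp\sqrt k$, and so $\mathcal E\asymp\sqrt k$ throughout the range. The second identity in (5) now gives both bounds. The statement about zeros follows from Sturm's comparison theorem. ■

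Finally, let $v=R\phi$ with $\deg R\le k$ and $k\ge2$. Then $v$ lies in the span of the orthonormal functions $2^{1/4}\psi_j(\sqrt2x)$, $j\le k$. These are bounded by one and are eigenfunctions of $-d^2/dx^2+x^2$ with eigenvalues $2j+1$. Each coefficient of $v$ is at most $\|v\|_1$ in absolute value, so in Lebesgue norms

$$\|v\|_\infty\le(k+1)\|v\|_1,\qquad\|v'\|_2^2+\|xv\|_2^2\le(2k+1)(k+1)\|v\|_1^2\le4k^2\|v\|_1^2.\tag{6}$$

## 3. Arbitrary data

No probability model is assumed in this section. Let $d=0.73908\ldots$ solve $d=\cos d$, and put $c_*=1/(1-\sin d)=3.0638\ldots$.

**Theorem 3.1** *(i) If $\hat g_m$ is strictly increasing, then at least $(m-1)/2$ zeros of $H_m$ lie in $[-a,a]$.*

*(ii) Fix $\epsilon>0$ and let $n$ be sufficiently large. If $m\ge(c_*+\epsilon)\log n$, no data set of size $n$ gives a strictly increasing $\hat g_m$. If $m\le(c_*-\epsilon)\log n$, a non-empty open set of data sets does.*

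*Proof* Part (i) is an argument of Chebyshev–Markov–Stieltjes type. Let $y_1,\dots,y_m$ be the zeros of $H_m$ and $\lambda_i>0$ the Gauss quadrature weights. The quadrature is exact up to degree $4q+1$.

Suppose that at most $q-1$ zeros lie in $[-a,a]$. Then

$$R(x)=(a^2-x^2)\prod_{|y_i|\le a}(x-y_i)^2$$

has degree at most $N$ and is non-negative on the support of $\mu$. By (3),

$$0\le\int R\,d\mu=\sum_{|y_i|>a}\lambda_iR(y_i)P(y_i).$$

The sum has at least $q+2$ terms, each with $R(y_i)<0$. A non-zero, non-negative polynomial of degree at most $2q$ vanishes at no more than $q$ points. The sum is therefore negative, which is a contradiction.

For (ii), recall that the empirical distribution of the points $y_i/(2\sqrt m)$ converges to the semicircle law, with density $(2/\pi)\sqrt{1-t^2}$ (Mhaskar and Saff 1984). This law gives mass $1/2$ to $[-\vartheta,\vartheta]$, where $\vartheta=\sin(\theta/2)$ and $\theta+\sin\theta=\pi/2$. Hence $\theta=\pi/2-d$ and $2\vartheta^2=1/c_*$. If $m\ge(c_*+\epsilon)L$, then $a/(2\sqrt m)\le\vartheta-c$ for large $n$, and (i) excludes monotonicity.

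Now let $3\le m\le(c_*-\epsilon)L$; the case $m=1$ is trivial. Let $p$ be the monic polynomial whose zeros are $q$ of the $y_i$ of largest modulus. By Gauss quadrature, the polynomial $p^2$ and the measure

$$\mu_0=\sum_i\lambda_ip(y_i)^2\delta_{y_i}$$

satisfy (3). This measure is carried by the $q+1$ innermost zeros. By the semicircle law, these have modulus at most $(1-c)\sqrt{2L}$ for large $n$. It remains to move $\mu_0$ onto the points $x_i$.

Put $M=\lceil4L\rceil$, $\sigma=M^{-3}$ and $\rho=\sqrt{1-\sigma^2}$. Since $\mathbb EH_k(\rho x+\sigma Z)=\rho^kH_k(x)$, relation (3) also holds for the pair

$$P_1(x)=\mathbb E\,p(\rho x+\sigma Z)^2,\qquad\mu_1=\sum_i\lambda_ip(y_i)^2\,\mathcal N(\rho y_i,\sigma^2).$$

The polynomial $P_1$ is strictly positive and has degree exactly $N$.

We next obtain a positive quadrature by duality, as in Mhaskar, Narcowich, and Ward (2001). Suppose that $M\ge128$ and that a finite set $\mathcal X$ meets every subinterval of $[-M^3,M^3]$ of length $M^{-3}$. We claim that some positive measure on $\mathcal X$ has the same moments as $\gamma$ up to order $M$.

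By Farkas' lemma, it suffices to show that $\int v\ge0$ whenever $v=R\phi$ is non-negative on $\mathcal X$ and $\deg R\le M$. Partition $[-M^3,M^3]$ into cells of length $M^{-3}$. On each cell, the negative part $v^-$ is bounded by the integral of $|v'|$ over the cell. The Cauchy–Schwarz inequality and (6) give

$$\int v^-\le\sqrt2\,M^{-3/2}\big(\|v'\|_2+\|xv\|_2\big)\le4\sqrt2\,M^{-1/2}\|v\|_1\le\tfrac12\|v\|_1,$$

which proves the claim.

For an innermost zero $y_i$, every subinterval of $[\rho y_i-1,\rho y_i+1]$ of length $M^{-6}$ has Gaussian measure at least $n^{-1+c}M^{-6}>1/n$. It therefore contains one of the points $x_j$. After rescaling, the claim replaces each Gaussian component of $\mu_1$ by a positive measure on $\{x_j\}$ with the same moments up to order $M\ge N$.

The resulting measure comes from a data set with $P=P_1$. Strict positivity with a positive leading coefficient survives small changes in the data, so an open set of data sets works. ■

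*Remark 1* Part (i) is a finite-sample statement and needs no independence. It applies equally to dependent observations and to model residuals.

## 4. Independent observations

Let $X_i=g(Z_i)$, where the $Z_i$ are independent standard Gaussian variables and $g$ is non-decreasing. This covers every population $F$. Let $\hat z$ be the function $\hat g$ computed from the $Z_i$, so that $\hat g=g\circ\hat z$, and put $D(x)=\hat z(x)-x$.

The norm $\|D\|$ in $L^2(\gamma)$ is the quadratic Wasserstein distance from the empirical law of the $Z_i$ to $\gamma$. Its mean square has order $\log\log n/n$ (Bobkov and Ledoux 2019). We need only

$$\|D\|=O_P(\sqrt{L/n}).\tag{7}$$

### 4.1. *General populations*

Write $u=P\sqrt\phi$. The next lemma shows that sampling noise keeps $u$ away from zero at some point beyond the range $[-a,a]$, whatever the population. For an integer $K\ge2$, define $z_K$ by $\Phi(-z_K)=K/(2n)$, and put

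$$V=g(z_K)-g(-z_K).$$

**Lemma 4.1** *Fix $\eta>0$. Suppose that $N\le4L$ and $(1+\eta)a\le y_0\le(2-\eta)\sqrt N$. For $n\ge n_0(K,\eta)$ and every $g$ with $V>0$,*

$$\Pr\Big(\sup_{|y-y_0|\le1}|u(y)|\le Vn^{-1/2}N^{-2}\Big)\le C_\eta K^{-1/2}.$$

*Proof* The hypotheses give $N\asymp L$. Put $\delta=c_1/\sqrt N$, where $c_1>0$ is small and depends only on $\eta$. The interval $[-z_K,z_K]$ is covered by $O(N)$ abutting intervals of length $2\delta$. Hence there is $z_0$ with $|z_0|\le z_K$ and

$$g(z_0+\delta)-g(z_0-\delta)\ge cV/N.\tag{8}$$

*Choice of $y$.* By (2),

$$u(y)=\sum_{i=1}^nw_iX_{(i)},\qquad w_i=\omega(x_{i-1})-\omega(x_i),\qquad\omega(x)=\sqrt{\phi(x)}\sum_{k\le N}\psi_k(x)\psi_k(y).$$

By Lemma 2.2, we can choose $l\in\{N,N+1\}$ with $|\psi_{l+1}(z_0)|\ge cN^{-1/4}$, and then a zero $y$ of $\psi_l$ with $|y-y_0|\le1$. The Christoffel–Darboux formula and Lemma 2.2 give $\omega(x)=A\phi(x)H_l(x)/(x-y)$, with $|A|\asymp N^{1/4}$. Consequently

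$$\omega'(x)=-A\sqrt{\phi(x)}\left\{\frac{\sqrt{l+1}\,\psi_{l+1}(x)}{x-y}+\frac{\psi_l(x)}{(x-y)^2}\right\}.$$

Consider $I=[z_0-8\delta,z_0+8\delta]$. On this interval $|x-y|\asymp\sqrt N$ and $\phi(x)\asymp\phi(z_0)$. If $c_1$ is small, $\psi_{l+1}$ keeps its sign and its order of magnitude there. The first term in braces is then of order $N^{-1/4}$, while the second is $O(N^{-5/4})$. So $\omega'$ has constant sign on $I$, and $|\omega'|\ge c\sqrt{\phi(z_0)}$.

Call a rank $i$ *good* if $[x_{i-1},x_i]\subset I$. The weights of the good ranks have a common sign and satisfy

$$|w_i|\ge\frac{c}{n\sqrt{\phi(z_0)}}.\tag{9}$$

*Counting.* Put $\nu=n\phi(z_0)\delta$. For large $n$,

$$\nu\ge cK,\qquad n\Phi(-|z_0|)\le C\nu^2/K.$$

If $|z_0|\ge\sqrt L$, this follows from $\nu\ge cn\Phi(-|z_0|)\ge cK$. Otherwise it follows from $\nu\ge c\sqrt{n/N}$ and $n\Phi(-|z_0|)\le C\nu/\delta$.

The numbers of $Z_j$ below $z_0\pm2\delta$ have variances at most $Cn\Phi(-|z_0|)$. Their means differ from $n\Phi(z_0\pm8\delta)$ by amounts of order $\nu$. By Chebyshev's inequality, except with probability $C/K$, all the $Z_j$ in $[z_0-2\delta,z_0+2\delta]$ have good ranks.

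Choose intervals $I_-\subset[z_0-2\delta,z_0-\delta]$ and $I_+\subset[z_0+\delta,z_0+2\delta]$ with equal Gaussian measure of order $\nu/n$. Except with probability $C/K$, at least $c\nu$ of the $Z_j$ fall in their union.

*Anti-concentration.* We use the argument of Erdős (1945). Generate each $Z_j$ in $I_-\cup I_+$ by drawing a candidate from each interval and tossing a fair coin. Condition on everything except the coins. Both counting events are determined by this conditioning, and we assume that they hold.

Changing one coin from $I_-$ to $I_+$ alters only order statistics with good ranks. It lowers none of them, and by (8) it raises their sum by at least $cV/N$. By (9), it moves $u(y)$ in a fixed direction by at least

$$\kappa=\frac{cV}{Nn\sqrt{\phi(z_0)}}.$$

The coin outcomes that put $u(y)$ in a given half-open interval of length $\kappa$ thus form an antichain. By Sperner's theorem, their probability is at most $C/\sqrt\nu$. Hence, for every $t>0$,

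$$\Pr(|u(y)|\le t)\le\frac CK+\frac C{\sqrt\nu}+\frac{Ct}{\kappa\sqrt\nu}.$$

Since $\kappa\sqrt\nu\asymp Vn^{-1/2}N^{-5/4}$, taking $t=Vn^{-1/2}N^{-2}$ proves the lemma. ■

**Theorem 4.1** *Let the observations be independent with common distribution $F$. Fix $\epsilon>0$, and let $m=m_n$ be odd.*

*(i) If $m\ge(1/\log3+\epsilon)\log n$, then $\sup_F\Pr_F(\mathcal M_{n,m})\to0$, where the supremum is over all distributions on $\mathbb R$.*

*(ii) If $m\le(1/\log3-\epsilon)\log n$, there are distributions $F_n$, with Lipschitz transformation functions satisfying $1/2\le g_n'\le3/2$, such that $\Pr_{F_n}(\mathcal M_{n,m})\to1$.*

*Proof* (i) By Theorem 3.1, we may assume that $N\le4L$. Fix $K$. The number of $Z_j$ above $z_K$ is binomial with mean $K/2$, as is the number below $-z_K$. So $X_{(n-K)}-X_{(K+1)}\le V$, except with probability $C/K$. Assume this inequality, and define

$$s(x)=H_{q-2K}(x)\prod_{i=1}^K(x-x_i)(x-x_{n-i}).$$

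This polynomial has degree $q$ and vanishes at the $2K$ extreme atoms of $\mu$. By (3) and Cramér's inequality,

$$\int s^2P\,d\gamma=\int s^2\,d\mu\le C(2a)^{4K}V.$$

On $\mathcal M_{n,m}$ the integrand is non-negative and not identically zero. Hence $V>0$, and (6) gives

$$s(y)^2P(y)\phi(y)\le C(2N+1)(2a)^{4K}V\quad\text{for all }y.\tag{10}$$

Take $y_0=\sqrt{8N/3}$, which satisfies the hypothesis of Lemma 4.1 with $\eta=0.05$. For $|y-y_0|\le1$ we have $|y-x_i|\ge1$ for $1\le i<n$. Also $y=\sqrt{q-2K}\,(r+1/r)$ with $r\to1/\sqrt3$. Since $2\Lambda(1/\sqrt3)=4/3+\log3$ and $y_0^2/4=4q/3$, Lemma 2.1(b) gives

$$s(y)^2\sqrt{\phi(y)}\ge3^{q-o(q)}.$$

It follows from (10) that $0\le u(y)\le3^{-q+o(q)}V\le n^{-1/2-c}V$ throughout this interval. Lemma 4.1 yields

$$\limsup_n\,\sup_F\Pr{}_F(\mathcal M_{n,m})\le CK^{-1/2},$$

and $K$ is arbitrary.

(ii) We may assume that $q\ge1$. The polynomial $W(x)=\sum_{j\le q}H_j(x/\sqrt2)^2$ has degree $N$. By Lemma 2.1(c) and Cramér's inequality,

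$$\frac{E_N(x)}{Cq}\le W(x)\le Cq\,e^{x^2/4}.\tag{11}$$

Fix $0<t<1/3$, and let $\deg R\le N$. Apply Lemma 2.1(a) to $R(x/\sqrt2)$, and then use (6) and Lemma 2.1(c). This gives

$$|R(x)|\le Cq\,\|R\|_{L^1(\gamma)}E_q(x)^2\le Cq^2\|R\|_{L^1(\gamma)}\sum_{j\le q}H_j(x)^2 .$$

By Mehler's formula, the last sum is at most $t^{-q}(1-t^2)^{-1/2}e^{tx^2/(1+t)}$. Because $t/(1+t)<1/4$, integration against the upper bound in (11) gives

$$\Big|\int RW\,d\gamma\Big|\le B\,\|R\|_{L^1(\gamma)},\qquad B=C_tq^3t^{-q}.$$

By the Hahn–Banach theorem, there is a function $h$ with $|h|\le B$ and $\int Rh\,d\gamma=\int RW\,d\gamma$ for all such $R$. If $t$ is close enough to $1/3$, the hypothesis on $m$ gives $B\le n^{1/2-c}$ for large $n$.

Let $g_n'=1+h/(2B)$. The derivative of the degree $m$ Hermite truncation of $g_n$ is $1+W/(2B)$. Moreover, $\|\hat g-g_n\|\le\frac32\|D\|$ in $L^2(\gamma)$. By (2), Lemma 2.1(a) and (11),

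$$\Big|P-1-\frac W{2B}\Big|\le CN^{3/2}\|D\|E_N\le CN^{5/2}\|D\|\,W$$

on the whole line. By (7), the right-hand side is at most $W/(2B)$ with probability tending to one. In that case $P\ge1$. ■

### 4.2. *The Gaussian case*

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian variables, and define

$$f(t)=\sum_{j\ge0}\xi_jt^j,\qquad p(r)=\Pr\big(f(t)>0\text{ for all }|t|\le r\big),\qquad0\le r<1.$$

The minimum of $f$ over $[-r,r]$ is $\xi_0$ plus an independent variable. It therefore has no atoms, and $p$ is continuous and positive, with $p(0)=1/2$.

With $t=\tanh(s/2)$, the process $\sqrt{1-t^2}f(t)$ is stationary in $s$, with covariance $\operatorname{sech}(s/2)$. It is ergodic, so $p(r)\to0$ as $r\to1$.

Put $r_0=0$. For $0<\tau\le1/2$, let $r_\tau\in(0,1]$ solve

$$\tau\,(1+r^2-2\log r)=1,\quad\text{that is,}\quad\tau\Lambda(r)=\tfrac12.$$

Define $\Pi(\tau)=p(r_\tau)$ for $0\le\tau<1/2$, and $\Pi(\tau)=0$ for $\tau\ge1/2$. The function $\Pi$ is continuous and non-increasing.

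**Theorem 4.2** *If the observations are independent with a common non-degenerate Gaussian distribution, then*

$$\sup_{m\ge3,\ m\text{ odd}}\big|\Pr(\mathcal M_{n,m})-\Pi(m/\log n)\big|\longrightarrow0\quad\text{as }n\to\infty.$$

By equivariance we may take $g(x)=x$. Then

$$P=1+n^{-1/2}S,\qquad S=\sum_{k=0}^N\zeta_kH_k,\qquad\zeta_k=\sqrt{n(k+1)}\int DH_{k+1}\,d\gamma.\tag{12}$$

The following approximation is proved in the appendix.

**Lemma 4.2** *Suppose that $N\le(1/2+o(1))L$. On a suitable probability space there are, for each $n$, independent standard Gaussian variables $\xi_{n,k}$ such that*

$$\zeta_k=\sqrt{\tfrac{k+1}{k+2}}\,\xi_{n,k}+\epsilon_k+\epsilon_k',$$

*where $\max_{k\le N}|\epsilon_k|\to0$ in probability and $\max_{k\le N}\mathbb E(\epsilon_k')^2\to0$.*

*Proof of Theorem 4.2* By passing to subsequences, we may assume that $m/L\to\tau\in[0,\infty]$, and that $N$ either is constant or tends to infinity. The case $\tau>1$ is covered by Theorem 4.1.

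*Constant $N$.* Monotonicity requires $\zeta_N\ge0$. Conversely, if $\zeta_N\ge\epsilon$ and all $|\zeta_k|\le1/\epsilon$, then $S$ is bounded below by a constant, because $N$ is even. So $P>0$ for large $n$. Lemma 4.2 gives the limit $1/2$.

*The case $N\to\infty$ and $\tau\le1/2$.* Put $x(r)=\sqrt N(r+1/r)$, and define

$$f_n(r)=\frac{S(x(r))}{H_N(x(r))}=\sum_{j=0}^N\zeta_{N-j}\frac{H_{N-j}(x(r))}{H_N(x(r))},\qquad0<|r|<1,$$

with $f_n(0)=\zeta_N$. The denominator is positive. By Lemma 2.1(b) and parity, the $j$th ratio is bounded by $|r|^j$ in absolute value.

For $r>0$, the map $t\mapsto1/(r+1/r-t)$ fixes $r$ and has Lipschitz constant $r^2$ on $[0,r]$. The recursion (4) therefore gives

$$0\le r-t_{k+1}\le r^2(r-t_k)+C(N-k)/N,\qquad k<N.$$

Iterating, we see that the $j$th ratio converges to $r^j$ for each fixed $j$, uniformly on $|r|\le r'<1$. Together with Lemma 4.2, this shows that $f_n$ converges in distribution to $f$ in $C[-r',r']$ for every $r'<1$.

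Suppose that $\tau<1/2$, and take $r'\in(r_\tau,1)$. Lemma 2.1(a) gives

$$\sup_{|x|\le x(r')}n^{-1/2}|S(x)|=O_P\big(Nn^{-1/2}e^{N\Lambda(r')}\big)=o_P(1).$$

So $P>0$ on this interval with probability tending to one. Outside it, $P>0$ whenever $f_n>0$ on $[-r',r']$. Hence $\liminf\Pr(\mathcal M_{n,m})\ge p(r')$.

Suppose that $\tau>0$, and take $r''\in(0,r_\tau)$. By Lemma 2.1(b), $H_N(x(r))\ge n^{1/2+c}$ for $0<|r|\le r''$. Thus $P\ge0$ forces $f_n\ge-n^{-c}$ on $[-r'',r'']$, and $\limsup\Pr(\mathcal M_{n,m})\le p(r'')$. When $\tau=0$, the necessary condition $\zeta_N\ge0$ gives the upper bound $1/2$.

Letting $r'$ and $r''$ tend to $r_\tau$ proves the assertion in this case, including $\tau=1/2$.

*The case $1/2<\tau\le1$.* Choose $\eta>0$ such that $y_0=(1+\eta)a\le(2-\eta)\sqrt N$ for large $n$. Let $\chi$ be a translate of a fixed smooth non-negative function, equal to one on $[y_0-2,y_0+2]$ and supported in $[y_0-3,y_0+3]$. Put $\beta_k=\int\chi\psi_k\,dx$.

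Apply the operator $-d^2/dx^2+(x^2-y_0^2)/4$ to $\chi$ a total of $j$ times. The result has $L^2$ norm at most $C_j(1+y_0)^j$, so (5) gives

$$\sum_k\big(k+\tfrac12-\tfrac14y_0^2\big)^{2j}\beta_k^2\le C_jN^j.$$

For $k>N$, the expression in parentheses is at least $ck$. It follows that $\sum_{k>N}(k+1)\beta_k^2\le C_jN^{1-j}$ for every $j\ge1$.

Define $c_k$ by (2) for all $k$. The Hermite series of $\chi$ converges pointwise, and $\chi$ vanishes on the finite support of $\mu$. Hence $\sum_kc_k\beta_k=\int\chi\phi^{-1/2}\,d\mu=0$. By the Cauchy–Schwarz inequality and (7),

$$\int u\chi\,dx=-\sum_{k>N}c_k\beta_k=O\big(N^{(1-j)/2}\|D\|\big)=O_P(n^{-1/2}N^{-A})\quad\text{for every }A.$$

On $[y_0-2,y_0+2]$, relations (5), (7) and (12) and Cramér's inequality give

$$\sup|u'|\le\sup|\psi_0'|+CN^2\|D\|=O_P(n^{-1/2}N^3).$$

If $u\ge0$, averaging over an interval of length $N^{-6}$ yields

$$\sup_{|y-y_0|\le1}u(y)\le N^6\int u\chi\,dx+N^{-6}\sup_{|y-y_0|\le2}|u'(y)|=o_P(n^{-1/2}N^{-2}).$$

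Here $V=2z_K\ge1$. Lemma 4.1 gives $\limsup\Pr(\mathcal M_{n,m})\le CK^{-1/2}$ for every $K$, which completes the proof. ■

*Remark 2* A centred stationary Gaussian process with covariance $\operatorname{sech}(s/2)$ stays positive on $[0,T]$ with probability $e^{-(3/16+o(1))T}$. This exponent was found by Poplavskyi and Schehr (2018), and a proof is given by FitzGerald, Tribe, and Zaboronski (2022). Hence $p(r)=(1-r)^{3/8+o(1)}$. Since $1/\tau-2\sim2(1-r_\tau)^2$, it follows that

$$\Pi(\tau)=(1/2-\tau)^{3/16+o(1)}\quad\text{as }\tau\uparrow1/2.$$

## 5. Numerical examples

The figures in this section come from formulas, not simulations.

By (5) and Sturm's theorem, consecutive zeros of $H_m$ are at least $\pi/\sqrt{m+1/2}$ apart. Theorem 3.1(i) therefore gives the necessary condition

$$\frac{m-1}2\le1+2\left\lfloor\frac{a\sqrt{m+1/2}}\pi\right\rfloor .$$

The small area application of Janicki and McElroy has $n=51$, so $a\approx2.062$. No data set of this size gives an increasing estimate of degree $13$ or more. For $n=512$, one of their time series lengths, degrees $21$ and above are excluded.

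The Gaussian limit satisfies

$$\frac12-\frac{\operatorname{artanh}r}\pi\le p(r)\le\frac12-\frac{\arctan r}\pi .$$

The lower bound holds because $f$ has on average $(2/\pi)\operatorname{artanh}r$ zeros in $[-r,r]$, by the Kac–Rice formula. The upper bound is the probability that $f(r)$ and $f(-r)$ are both positive. Table 1 lists some values.

Table 1. Bounds on the limiting probability of an increasing estimate for Gaussian data.

| $\tau=\lim m/\log n$ | $r_\tau$ | Lower bound | Upper bound |
|---|---|---|---|
| 0 | 0 | 0.500 | 0.500 |
| 0.178 | 0.1 | 0.468 | 0.469 |
| 0.286 | 0.3 | 0.401 | 0.408 |
| 0.379 | 0.5 | 0.325 | 0.353 |
| 0.454 | 0.7 | 0.223 | 0.306 |

These are limits on a logarithmic scale. We make no claim about their accuracy at small sample sizes.

## 6. Concluding remarks

The uncorrected Hermite estimate can be increasing only at degrees of order at most $\log n$. The sharp constant is $1/2$ for Gaussian samples, $1/\log3$ for the most favourable population, and $1/(1-\sin d)$ for the most favourable data set. Even for Gaussian data and a cubic estimate, a correction is needed half of the time in the limit. Distribution theory for increasing estimates of larger degree must therefore account for the projection step.

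Our results concern the untrimmed coefficients and monotonicity on the whole line, which is the constraint that the projection enforces. They do not measure the size of the correction, and they do not address monotonicity on a bounded interval. The populations in Theorem 4.1(ii) vary with $n$ and $m$. The limiting probability for a given non-Gaussian population remains open, as does the behaviour exactly at the two larger thresholds.

## Appendix. Proof of Lemma 4.2

We use the strong approximation of the quantile process due to Csörgő and Révész (1978). For Gaussian samples, it provides Brownian bridges $B_n$, on a suitable probability space, such that

$$\sup\big|\sqrt n\,\phi(x)D(x)-B_n(\Phi(x))\big|=O_P(n^{-1/2}L),\tag{A1}$$

where the supremum is over $\Phi(-|x|)\ge25\log\log n/n$.

For absolutely continuous functions $h$ with $h'$ of polynomial growth, the variables $\int B_n(\Phi(x))h'(x)\,dx$ are jointly centred Gaussian, with the same covariances as the variables $h(Z)$. Therefore

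$$\xi_{n,k}=\sqrt{k+2}\int B_n(\Phi(x))H_{k+1}(x)\,dx,\qquad k\ge0,$$

are independent standard Gaussian variables.

Define $b$ by $\Phi(-b)=L^4/n$. Then $b^2\sim2L$, $\phi(b)\asymp L^{9/2}/n$, and $a-b=O(a^{-1}\log L)$. The difference $\zeta_k-\sqrt{(k+1)/(k+2)}\,\xi_{n,k}$ splits into three terms. The first two form $\epsilon_k$, and the third is $\epsilon_k'$.

*The central error.* By (A1) and Cramér's inequality, the contribution from $|x|\le b$ is, uniformly in $k\le N$,

$$O_P\Big(L^{3/2}n^{-1/2}\int_{-b}^be^{x^2/4}\,dx\Big)=O_P\big(Ln^{-1/2}\phi(b)^{-1/2}\big)=o_P(1).$$

*The empirical tails.* Their contribution is at most

$$C\sqrt{nL}\int_{|x|>b}|D|\sqrt\phi\,dx,$$

uniformly in $k\le N$. By symmetry, it suffices to consider $x>b$.

The map $Y(x)=-\log\Phi(-x)$ has derivative at least $x$. The variable $Y(Z_{(n-j+1)})$ is the $j$th largest of $n$ standard exponential variables, so it has mean $\log(n/j)+O(1/j)$ and variance $O(1/j)$. With probability tending to one, $Z_{(n-j+1)}\ge a/2$ for all $j\le L^4+1$. Call this event $G$.

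For $b<x\le a$, we have $\hat z(x)=Z_{(n-j+1)}$, where $j-1\le n\Phi(-x)<j$ and $2\le j\le L^4+1$. Consequently

$$\mathbb E\big(|D(x)|;G\big)\le\frac C{a\sqrt j},\qquad\phi(x)\le\frac{Caj}n .$$

Integration gives $\int_b^a|D|\sqrt\phi\,dx=O_P(n^{-1/2}a^{-3/2}\log L)$.

For $x>a$, we have $|D(x)|\le|Z_{(n)}-a|+x-a$, and $Z_{(n)}-a=O_P(1/a)$. This range adds $O_P(a^{-2}\sqrt{\phi(a)})=O_P(n^{-1/2}a^{-3/2})$. After multiplication by $\sqrt{nL}$, the total is $O_P(L^{-1/4}\log L)=o_P(1)$.

*The Gaussian tails.* The remaining term is

$$\epsilon_k'=-\sqrt{k+1}\int_{|x|>b}B_n(\Phi(x))H_{k+1}(x)\,dx.$$

Apply the covariance identity to $h=(H_{k+2}-H_{k+2}(b))1_{(b,\infty)}$ and to its counterpart on the left. This gives

$$\mathbb E(\epsilon_k')^2\le C\int_{|x|>b}H_{k+2}^2\,d\gamma+CH_{k+2}(b)^2\,\Phi(-b).$$

The second term is $O(1/b)$ by Cramér's inequality.

For the first term, expand by the recurrence in (1) and count lattice paths to obtain $\int x^{2j}H_l^2\,d\gamma\le\binom{2j}j(l+j)^j$. Since $N\le(1/4+o(1))b^2$, Markov's inequality gives, for every fixed $j$,

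$$\limsup_{n\to\infty}\,\max_{k\le N}\int_{|x|>b}H_{k+2}^2\,d\gamma\le\binom{2j}j4^{-j}.$$

The right-hand side tends to zero as $j\to\infty$. Hence $\max_{k\le N}\mathbb E(\epsilon_k')^2\to0$. ■
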